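\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Necessary and Sufficient Condition for the Consistency of
Randomized Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized singular value decomposition projects a large matrix onto a subspace generated by an $n\times\ell$ random test matrix. For a Gaussian test matrix, the mean projection has the left singular vectors as its eigenvectors, in the correct order \citep{chw}. Whether other distributions share this consistency property was left open. We give a necessary and sufficient condition for it among all full-rank test matrices. The condition admits test matrices whose range is not uniformly distributed exactly when $3\le\ell\le n-3$. For i.i.d.\ entries and $n\ge3$, it singles out the centered Gaussian distribution, with no assumption on moments or densities.
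\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $A$ be a real $m\times n$ matrix with $m\le n$, and write its singular value decomposition (SVD) as
\[
A=U\Sigma V^\top,
\]
where $U$ and $\Sigma$ are $m\times m$ and $V$ is $n\times m$. Dimension reduction needs only the first $k$ singular values and vectors. For a large matrix they are commonly approximated by the randomized SVD (rSVD) of \citet{rst}; see also \citet{hmt}. The method compresses $A$ with a random test matrix $\Omega$ and then decomposes a much smaller matrix, as in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{rSVD \citep{rst}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A$, a target rank $k$, a sketch size $\ell$ with $k\le\ell<m$, an integer $q\ge0$
\STATE Draw an $n\times\ell$ test matrix $\Omega$ and form $Y=(AA^\top)^qA\Omega$.
\STATE Let $Q$ be an orthonormal basis of the range of $Y$, with $\operatorname{rank}Y$ columns.
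\STATE Decompose $Q^\top A$, and from this return the rank-$k$ truncated SVD of $QQ^\top A$.
\end{algorithmic}
\end{algorithm}

Let $\cA$ be the set of $m\times n$ matrices with $m$ distinct positive singular values. \citet[Theorem~2.1]{chw} proved that, if $A\in\cA$ and the entries of $\Omega$ are i.i.d.\ standard Gaussian, then
\begin{equation}\label{eq:cons}
E(QQ^\top)=U\Lambda U^\top,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_m),\quad 1>\lambda_1>\dots>\lambda_m>0 .
\end{equation}
In their simulations on a $3\times3$ matrix, four other entry distributions violated \eqref{eq:cons}, and they left open whether any non-Gaussian distribution satisfies it.

Since $QQ^\top$ depends on $\Omega$ only through its range, \eqref{eq:cons} extends at once to test matrices whose range is a uniformly distributed $\ell$-dimensional subspace. These are also minimax optimal for the approximation error \citep{wc,ew}. Outside this class, the results known to us are approximate. \citet{dllm} and \citet{dr} approximate $E(QQ^\top)$ by a function of $AA^\top$ when $\Omega$ is sub-Gaussian and $A$ has large stable rank. \citet{yang} characterizes the test matrices whose mean error approaches the Gaussian one as $n\to\infty$ when $V$ is uniformly random, and shows that this criterion gives no guarantee for a prescribed $A$.

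This article proves \eqref{eq:cons} under the weakest possible hypothesis on a full-rank test matrix (Theorem~\ref{thm:main}). The same hypothesis characterizes the test matrices that are at least as accurate as the Gaussian one on every input. It is strictly weaker than uniformity of the range exactly when $3\le\ell\le n-3$ (Theorem~\ref{thm:unif}). For i.i.d.\ entries and $n\ge3$, however, it forces the Gaussian distribution (Theorem~\ref{thm:iid}). Together these results settle the question of \citet{chw}.

\section{Main theorems}

Fix $1\le\ell<m\le n$ and $q\ge0$. We call $\Omega$ \emph{consistent} if $U^\top E(QQ^\top)U$ is diagonal for every $A\in\cA$. We write $\Pi(Y)$ for the orthogonal projector onto the range of $Y$, $G$ for an $n\times\ell$ standard Gaussian matrix, and $B$ for an orthonormal basis of the range of $\Omega$. The set $\cV_r$ of $n\times r$ matrices with orthonormal columns carries its uniform probability measure.

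\begin{thm}\label{thm:main}
Let $\Omega$ be any random $n\times\ell$ matrix of rank $\ell$ almost surely. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Omega$ is consistent.
\item[(ii)] The function $\Psi(W)=E\log|\det(W^\top B)|\in[-\infty,0]$ is constant on $\cV_\ell$.
\item[(iii)] $E\,\Pi(C\Omega)=E\,\Pi(CG)$ for every real matrix $C$ with $n$ columns.
\item[(iv)] For every $A\in\cA$, the error $E\|A-QQ^\top A\|_F^2$ is at most its value for the test matrix $G$.
\end{enumerate}
Under these conditions, \eqref{eq:cons} holds for every $A\in\cA$, with the same $\Lambda$ as for $G$.
\end{thm}

\begin{proof}
Take $C=(AA^\top)^qA$ in (iii). This gives (iv) with equality and, by the theorem of \citet{chw}, it gives (i) and the last assertion. We show that each of (i) and (iv) makes $\Psi$ constant almost everywhere, as (ii) trivially does, and that this in turn implies (ii) and (iii).

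For $V\in\cV_m$, let $B_V$ be an orthonormal basis of the range of $V^\top\Omega$. For a positive diagonal $m\times m$ matrix $D$, put
\[
H(D,V)=E\,\Pi(DB_V),\qquad F(D,V)=E\log\det(B_V^\top D^2B_V).
\]
Since $Y=U\Sigma^{2q+1}V^\top\Omega$, we have $U^\top E(QQ^\top)U=H(\Sigma^{2q+1},V)$, in whichever order the singular values are listed. For an orthogonal $m\times m$ matrix $O$ we may take $B_{VO}=O^\top B_V$. Hence, for fixed $V$, both $H(D,VO)$ and $F(D,VO)$ are continuous in $(D,O)$. Call $V$ \emph{balanced} if $F(D,VO)=F(D,V)$ for all $D$ and $O$. This property depends only on the range of $V$.

If $Y_t$ has full column rank and $\dot Y_t=K_tY_t$, then
\begin{equation}\label{eq:der}
\frac{d}{dt}\log\det(Y_t^\top Y_t)=2\tr\{K_t\,\Pi(Y_t)\}.
\end{equation}
The right side is bounded by $2\ell\|K_t\|$ in absolute value, which justifies each use of \eqref{eq:der} under an expectation below.

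(a) {\it Condition (i) implies that every $V$ is balanced.} By (i) and continuity in $D$, the matrix $H(D,V)$ is always diagonal. Let $J$ be skew-symmetric and $Y_t=De^{-tJ}B_V$. Then \eqref{eq:der} gives
\[
\frac{d}{dt}F(D,Ve^{tJ})=-2\tr\{DJD^{-1}H(D,Ve^{tJ})\}=0,
\]
because $DJD^{-1}$ has zero diagonal. Every rotation has the form $e^J$, and changing the sign of a column of $V$ does not change $F$. So $V$ is balanced.

(b) {\it Condition (iv) implies that almost every $V$ is balanced.} We have
\[
E\|A-QQ^\top A\|_F^2=\tr\Sigma^2-\tr\{\Sigma^2H(\Sigma^{2q+1},V)\}.
\]
As in \citet{wc} and \citet{ew}, average over a uniform $V$ independent of $\Omega$. The range of $V^\top\Omega$ is then a uniform $\ell$-dimensional subspace of $\R^m$, so the average error equals the Gaussian error, which does not depend on $V$. Thus, for each $\Sigma$ with distinct entries, (iv) is an equality for almost every $V$. By Fubini's theorem and continuity in $(\Sigma,O)$, almost every $V$ has the following property: for every positive diagonal $\Sigma$, the number $\tr\{\Sigma^2H(\Sigma^{2q+1},VO)\}$ does not depend on $O$.

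Fix such a $V$. Given $D=\Sigma^{2q+1}$, let $\Sigma_t=(\Sigma^{-2}+tI)^{-1/2}$ and $D_t=\Sigma_t^{2q+1}$ for $t\ge0$. Then $\dot D_t=-(q+\frac12)\Sigma_t^2D_t$, and by \eqref{eq:der},
\[
\frac{d}{dt}F(D_t,VO)=-(2q+1)\tr\{\Sigma_t^2H(D_t,VO)\}.
\]
Hence $F(D_t,VO)-F(D_t,V)$ is constant in $t$. This difference is unchanged when $D_t$ is multiplied by a positive scalar. Since $t^{q+1/2}D_t\to I$ as $t\to\infty$ and $F(I,\cdot)=0$, the difference is zero.

(c) {\it If almost every $V$ is balanced, then $\Psi$ is constant almost everywhere.} By Fubini's theorem, for almost every $V$ the matrix $V^\top B$ has rank $\ell$ almost surely. Take a balanced $V$ with this property. Let $W$ consist of the first $\ell$ columns of $VO$, and let $D_\eps=\diag(I_\ell,\eps I_{m-\ell})$ with $0<\eps<1$. We may use $B_V=V^\top B(B^\top VV^\top B)^{-1/2}$, so monotone convergence gives
\[
2\Psi(W)=\lim_{\eps\downarrow0}F(D_\eps,VO)+E\log\det(B^\top VV^\top B).
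\]
Both terms on the right lie in $[-\infty,0]$, and neither depends on $O$. Regarded as a function of the range of $W$, $\Psi$ is therefore constant on the $\ell$-dimensional subspaces of the range of $V$.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^n$, and let $L_j$ be the span of $g_j,\dots,g_{j+\ell-1}$. Both $L_j$ and $L_{j+1}$ lie in the span of $g_j,\dots,g_{j+m-1}$, which is a uniform $m$-dimensional subspace. So $\Psi(L_1)=\dots=\Psi(L_{\ell+1})$ almost surely. As $L_1$ and $L_{\ell+1}$ are independent and uniform, $\Psi$ is almost everywhere equal to its mean
\[
\psi_0=\int_{\cV_\ell}\log|\det(W^\top B)|\,dW .
\]
By invariance, $\psi_0$ does not depend on $B$. It is finite, since for fixed $B$ it equals $E\log|\det(G^\top B)|-\frac12E\log\det(G^\top G)$, and these Gaussian log-determinants are integrable.

(d) {\it If $\Psi=\psi_0$ almost everywhere, then (ii) and (iii) hold.} For a positive semidefinite $n\times n$ matrix $M$, let $\Phi_\Omega(M)=E\log\det(B^\top MB)$. Suppose first that $M$ is positive definite. Take $G$ independent of $\Omega$, and write $M^{1/2}G=WR$ with $W\in\cV_\ell$. Then
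\[
\log|\det(G^\top M^{1/2}B)|=\log|\det R|+\log|\det(W^\top B)|.
\]
The law of the range of $W$ is absolutely continuous with respect to the uniform law, so the last term has mean $\psi_0$. Given $B$, the matrix $G^\top M^{1/2}B$ is distributed as $G_0(B^\top MB)^{1/2}$, where $G_0$ is $\ell\times\ell$ standard Gaussian. Therefore
\[
\tfrac12\Phi_\Omega(M)=E\log|\det R|+\psi_0-E\log|\det G_0|.
\]
The right side does not involve the law of $\Omega$, and the computation applies to a Gaussian test matrix as well. Hence
\begin{equation}\label{eq:Phi}
\Phi_\Omega(M)=\Phi_G(M).
\end{equation}
Monotone convergence along $M+\eps I$ extends \eqref{eq:Phi} to all positive semidefinite $M$. With $M=WW^\top$ we get $\Psi(W)=\psi_0$ for every $W$, which is (ii). In particular, for every fixed $W\in\cV_\ell$ the matrix $W^\top B$ is invertible almost surely.

If $\operatorname{rank}C<\ell$, then $C=CWW^\top$ for some $W\in\cV_\ell$, and so $\Pi(C\Omega)=\Pi(C)=\Pi(CG)$ almost surely. If $\operatorname{rank}C\ge\ell$, then $C^\top C\succeq cWW^\top$ for some $c>0$ and $W\in\cV_\ell$. So $\Phi_\Omega(C^\top C)$ is finite and $CB$ has rank $\ell$ almost surely. For symmetric $K$, put $M=C^\top e^{2tK}C$ in \eqref{eq:Phi} and differentiate at $t=0$. By \eqref{eq:der}, we obtain $\tr\{K\,E\,\Pi(C\Omega)\}=\tr\{K\,E\,\Pi(CG)\}$, which proves (iii).
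\end{proof}

Condition (ii) involves neither $m$ nor $q$, so consistency for one choice of them implies consistency for all. We next decide when (ii) is weaker than uniformity of the range. The function $\Psi$ is a logarithmic version of the cosine transform on the Grassmannian. Such transforms can have a kernel \citep{gh}, and the threshold in the next theorem is also suggested by their known spectra \citep{op}. Our proof is direct and uses determinantal differential operators of Cayley's type.

\begin{thm}\label{thm:unif}
If $\min(\ell,n-\ell)\le2$, then every consistent test matrix of rank $\ell$ has a uniformly distributed range. If $3\le\ell\le n-3$, then there is a consistent test matrix of rank $\ell$ whose range lies almost surely in a fixed set of subspaces of uniform measure zero.
\end{thm}

\begin{proof}
(a) {\it The range is uniform when $\min(\ell,n-\ell)\le2$.} Complete $W$ and $B$ to orthogonal matrices $[W,W_\perp]$ and $[B,B_\perp]$. Complementary minors of an orthogonal matrix agree up to sign, so $|\det(W^\top B)|=|\det(W_\perp^\top B_\perp)|$. Thus (ii) passes from $B$ to $B_\perp$, and we may assume $\ell\le2$.

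Fix $W\in\cV_\ell$ and let $T=W^\top BB^\top W$, so that $0\preceq T\preceq I$. For a positive definite $\ell\times\ell$ matrix $S$, put
\[
\Delta=\det(S+T)=\det S\,\det\{B^\top(I+WS^{-1}W^\top)B\}.
\]
By \eqref{eq:Phi}, $E\log\Delta$ is the same function of $S$ as in the Gaussian case. For $\ell=2$, let $\Box=4\partial_{s_{11}}\partial_{s_{22}}-\partial_{s_{12}}^2$, where $s_{12}$ denotes both off-diagonal entries of $S$. Then $\Box f(\Delta)=4\Delta f''(\Delta)+6f'(\Delta)$, and so
\[
\Box\log\Delta=2\Delta^{-1},\qquad \Box\Delta^{-r}=2r(2r-1)\Delta^{-r-1}\quad(r=1,2,\dots).
\]
Apply $\Box$ repeatedly under the expectation, or $d/dS$ if $\ell=1$, and set $S=I$. It follows that the bounded variable $1/\det(I+T)$ has the same moments, hence the same law, as in the Gaussian case.

Let $\kappa_r(B,W)=\det(I+T)^r/\int\det(I+T)^r\,dW$. The denominator does not depend on $B$, and we have just shown that $E\kappa_r(B,W)$ does not depend on $W$. So $E\kappa_r(B,W)=1$. Also, $\det(I+T)$ attains its maximum $2^\ell$ only when $W$ and $B$ have the same range. For a continuous function $f$ of the range, we therefore have $\int f(W)\kappa_r(B,W)\,dW\to f(B)$ boundedly as $r\to\infty$. Taking expectations gives $Ef(B)=\int f(W)\,dW$.

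(b) {\it For $\ell\ge3$, the projector satisfies a differential equation that does not depend on the input.} Treat the entries of $\Omega$ as real variables. For a complex $n\times3$ matrix $Z$ and for $\eps>0$, define
\[
\delta_{ij}=\sum_{a=1}^nZ_{ai}\frac{\partial}{\partial\Omega_{aj}},\qquad
\cD_Z=\det(\delta_{ij})_{i,j\le3},\qquad
\Pi_\eps(Y)=Y(\eps I+Y^\top Y)^{-1}Y^\top .
\]
Note that $\Pi_\eps(Y)\to\Pi(Y)$ boundedly as $\eps\downarrow0$. We claim that, for every real $C$ with $n$ columns,
\begin{equation}\label{eq:pde}
\cD_Z^N\,\Pi_\eps(C\Omega)=0\qquad\text{whenever }N>2\ell .
\end{equation}
For positive definite $S$, the identity $\int_{\mathbb C^\ell}e^{-z^*Sz}dz=\pi^\ell/\det S$, written in polar coordinates, says that $1/\det S$ is the mean of $(z^*Sz)^{-\ell}$ over the unit sphere of $\mathbb C^\ell$. Write $z=u+\mathrm iv$ and take $S=\eps I+\Omega^\top C^\top C\Omega$. By Cramer's rule, each entry of $\Pi_\eps(C\Omega)$ is the mean over $z$ of $w(\Omega)\phi_z(\Omega)$, where $w$ is a polynomial of degree at most $2\ell$ and
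\[
\phi_z(\Omega)=(\eps+\|C\Omega u\|^2+\|C\Omega v\|^2)^{-\ell}.
\]
On functions of $(\Omega u,\Omega v)$, the chain rule turns $\delta_{ij}$ into $u_j\alpha_i+v_j\beta_i$, where the $\alpha_i$ and $\beta_i$ are commuting differential operators. A $3\times3$ determinant of this form vanishes identically, so $\cD_Z\phi_z=0$. Write $\cD_Z=d(\partial)$ for a polynomial $d$. Leibniz's formula reads
\[
\cD_Z^N(w\phi_z)=\sum_{|\gamma|\le2\ell}\frac{\partial^\gamma w}{\gamma!}\,(d^N)^{(\gamma)}(\partial)\,\phi_z .
\]
Every derivative $(d^N)^{(\gamma)}$ of order less than $N$ is divisible by $d$. So all terms vanish, and \eqref{eq:pde} follows.

(c) {\it A singular consistent law exists when $3\le\ell\le n-3$.} The construction imitates a Riesz product. Let $\Omega=[I_\ell,X^\top]^\top$ with $X\in\R^{(n-\ell)\times\ell}$. Its range is uniform when $X$ has the density $f_0\propto\det(I+X^\top X)^{-n/2}$. Take $N=4\ell$ and $\cD=\det(\partial/\partial X_{ij})_{i,j\le3}$, which is $\cD_Z$ for $Z=[e_{\ell+1},e_{\ell+2},e_{\ell+3}]$. Let $\mathcal F$ be the set of strictly positive functions $f_0+\cD^N\eta$, with $\eta$ smooth and compactly supported. Integration by parts shows that each $f\in\mathcal F$ is a probability density. By \eqref{eq:pde}, integration by parts and the limit $\eps\downarrow0$, each $f\in\mathcal F$ also satisfies condition (iii).

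Put $a(f)=\int\sqrt{ff_0}$. Given $f\in\mathcal F$, choose a smooth compactly supported $\chi$, with $0\le\chi\le1$, that equals one on a set carrying at least half of this integral. With $x=X_{11}+X_{22}+X_{33}$, let
\[
f^\tau=f+\tfrac12\tau^{-3N}\cD^N(\chi f\cos\tau x)=f\,(1+\tfrac12\chi\cos\tau x)+O(1/\tau).
\]
The remainder is uniform and vanishes outside the support of $\chi$. So $f^\tau\in\mathcal F$ for large $\tau$. The Riemann--Lebesgue lemma and the bound $\sqrt{1+s}\le1+s/2-s^2/16$ for $|s|\le\frac12$ give
\[
\limsup_{\tau\to\infty}a(f^\tau)\le\frac{255}{256}\,a(f),\qquad
\lim_{\tau\to\infty}\int_\cK f^\tau=\int_\cK f\quad\text{for every compact }\cK .
\]
By repeating this step, we can make $a(f)$ arbitrarily small while changing the masses of finitely many given compact sets arbitrarily little. Moreover, $\int_{\{f\ge f_0\}}f_0\le a(f)$ and $\int_{\{f<f_0\}}f\le a(f)$. We can therefore choose, by induction, $f_j\in\mathcal F$ and compact sets $\cK_j\subset\{f_j\ge f_0\}$ with
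\[
\int_{\cK_i}f_0<2^{-i},\qquad \int_{\cK_i}f_j>1-2^{-i}\qquad(1\le i\le j).
\]
The sequence $(f_j)$ is tight. Let $X$ have the law of a weak limit point. Then $P(X\in\cK_i)\ge1-2^{-i}$, so $X$ lies almost surely in $\limsup_i\cK_i$, which is a null set for $f_0$. For invertible $C$, the matrix $\Pi(C\Omega)$ is a bounded continuous function of $X$, so $E\,\Pi(C\Omega)=E\,\Pi(CG)$ still holds. This gives (i) for $m=n$, hence (ii), and hence consistency for every $m$.
\end{proof}

We turn to test matrices with i.i.d.\ columns. For a finite measure $\nu$ on a unit sphere, define
\[
\cI(\nu)=\int\sqrt{\det(\Theta^\top\Theta)}\;\nu(d\theta_1)\cdots\nu(d\theta_\ell),\qquad \Theta=[\theta_1,\dots,\theta_\ell].
\]
We use the following isoperimetric inequality for zonoids, known in stochastic geometry as the theorem of \citet{thomas} on intersection densities; see \citet[Section~4.6]{sw}.
\begin{quote}
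{\it If $2\le\ell\le d$, then the uniform measure is the unique maximizer of $\cI$ among even probability measures on the unit sphere of $\R^d$.}
\end{quote}
The next theorem makes no assumption on moments, densities or rank.

\begin{thm}\label{thm:iid}
\begin{enumerate}
\item[(1)] Let the columns of $\Omega$ be i.i.d.\ copies of a vector $\omega$ with $P(\omega=0)=0$. Then $\Omega$ is consistent if and only if the line spanned by $\omega$ is uniformly distributed.
\item[(2)] Let $n\ge3$, and let the entries of $\Omega$ be i.i.d.\ and not almost surely zero. Then $\Omega$ is consistent if and only if its entries are $N(0,\tau^2)$ for some $\tau>0$.
\end{enumerate}
\end{thm}

\begin{proof}
In both parts the stated condition makes the range of $\Omega$ uniform, so it is sufficient. Conversely, let $\Omega$ be consistent, and in both parts let $\omega$ denote a column.

(a) {\it The matrix $\Omega$ has full rank.} Step (a) in the proof of Theorem~\ref{thm:main} did not use the rank assumption, provided that an empty determinant is read as one. So every $V$ is balanced. Let $v$ be the first column of $V$ and $b$ the first row of $B_V$. For $D=\diag(\sqrt{1+t},1,\dots,1)$, bounded convergence gives
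\[
\frac{F(D,V)}{\log(1+t)}=\frac{E\log(1+t\|b\|^2)}{\log(1+t)}\longrightarrow P(v^\top\Omega\ne0)\qquad(t\to\infty).
\]
Any two unit vectors lie in a common $m$-dimensional subspace, so the limit is the same for all unit $v$. Averaging over $v$ shows that it equals $P(\Omega\ne0)$. Since the columns are i.i.d., $P(v^\top\omega=0)=P(\omega=0)$ for all $v\neq 0$. In part (2), let $\alpha<1$ be the probability that an entry vanishes. Taking $v=e_1$ gives $\alpha=\alpha^n$, so $\alpha=0$. In both parts, then, $\omega$ avoids each fixed hyperplane through the origin almost surely, and $\Omega$ has rank $\ell$ almost surely.

Let $\mu$ be the law of $\pm\omega/\|\omega\|$, with an independent fair sign, and let $\mu_0$ be the uniform law on the unit sphere $\mathbb S$ of $\R^n$. We prove that $\mu=\mu_0$. For $\ell=1$ this follows from Theorem~\ref{thm:unif}, so let $\ell\ge2$ in steps (b)--(d).

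(b) {\it The measure $\mu$ has a limit along almost every equator.} We claim that for $\mu_0$-almost every $v$ there is a finite measure $\nu_v$ on $\mathbb S$ such that
\begin{equation}\label{eq:blow}
\lim_{\eps\downarrow0}\frac1\eps\int f\Big(\theta,\frac{v^\top\theta}{\eps}\Big)\mu(d\theta)=\iint f(\theta,t)\,dt\,\nu_v(d\theta)
\end{equation}
for every compactly supported continuous $f$ on $\mathbb S\times\R$. The existence of such a measure is preserved when $v$ is rescaled, so it suffices to prove it for Lebesgue-almost every $v\in\R^n$. Split $\mu$ into $n$ pieces, the $i$th carried by $\{|e_i^\top\theta|\ge n^{-1/2}\}$. By linearity it suffices to treat one piece $\mu'$, say on $\cK=\{\theta\in\mathbb S:|e_1^\top\theta|\ge n^{-1/2}\}$.

Let $y$ be the first coordinate of $v$, and fix the others. Then $v^\top\theta=(e_1^\top\theta)\{y-\zeta(\theta)\}$ for a continuous function $\zeta$ on $\cK$. Take a countable dense subset of $C(\cK)$ containing the constant $1$. For each $\phi$ in it, the function $y\mapsto\int\phi\,1\{\zeta\le y\}\,d\mu'$ has bounded variation. At almost every $y$, all these functions have finite derivatives $L(\phi)$, and then
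\[
\frac1\eps\int\phi(\theta)\,1\Big\{s\le\frac{y-\zeta(\theta)}{\eps}<s'\Big\}\mu'(d\theta)\longrightarrow(s'-s)L(\phi)\qquad\text{for all }s<s'.
\]
The case $\phi=1$ bounds the masses involved. So the convergence extends to all $\phi\in C(\cK)$, and $L$ is integration against a finite positive measure $\nu'$. Uniform approximation by step functions in the second variable gives
\[
\frac1\eps\int g\Big(\theta,\frac{y-\zeta(\theta)}\eps\Big)\mu'(d\theta)\longrightarrow\iint g(\theta,t)\,dt\,\nu'(d\theta)
\]
for compactly supported continuous $g$. The choice $g(\theta,t)=f(\theta,t\,e_1^\top\theta)$ yields \eqref{eq:blow} for $\mu'$, with the measure $\nu'(d\theta)/|e_1^\top\theta|$. The set of $v$ at which one of the derivatives fails to exist is Borel, because by right continuity in $y$ only rational increments need be checked. Fubini's theorem now proves the claim.

By \eqref{eq:blow}, $\nu_v$ is even, is carried by $\mathbb S\cap v^\perp$, and is measurable in $v$. For $\mu_0$ in place of $\mu$, \eqref{eq:blow} holds at every unit $v$ with the measure $c\mu_v$. Here $\mu_v$ is the uniform law on $\mathbb S\cap v^\perp$, and $c>0$ is the density of $v^\top\theta$ at zero under $\mu_0$. Now take $f(\theta,t)=\phi(\theta)\chi(t)$ with $\phi,\chi\ge0$ and $\int\chi=1$, and integrate \eqref{eq:blow} over $v$. Fatou's lemma gives
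\begin{equation}\label{eq:fatou}
\iint\phi\,d\nu_v\,\mu_0(dv)\le c\int\phi\,d\mu\qquad\text{for all continuous }\phi\ge0 .
\end{equation}

(c) {\it Consistency determines $\cI(\nu_v)$.} Put $M=I+tvv^\top$ in \eqref{eq:Phi}. The left side becomes $E\log(1+t\|\Pi(\Omega)v\|^2)$. Comparing Taylor coefficients at $t=0$, we see that $\|\Pi(\Omega)v\|$ and $\|\Pi(G)v\|$ have the same law for every unit $v$.

Fix a unit $v$ satisfying \eqref{eq:blow}, and let $\Theta$ have $\ell$ independent columns with law $\mu$. Then $\Pi(\Theta)$ is distributed as $\Pi(\Omega)$. The vector $\Pi(\Theta)v$ is the shortest solution $w$ of $\Theta^\top w=\Theta^\top v$. Hence $\|\Pi(\Theta)v\|\le\eps$ if and only if $(\Theta,\Theta^\top v/\eps)$ belongs to the compact set
\[
\mathcal C=\{(\Theta,\Theta^\top w):\Theta\in\mathbb S^\ell,\ \|w\|\le1\},
\]
where $\mathbb S^\ell$ is the $\ell$-fold product of $\mathbb S$. By \eqref{eq:blow} and independence, $\eps^{-\ell}$ times the law of $(\Theta,\Theta^\top v/\eps)$ converges vaguely to the product of $\nu_v^{\otimes\ell}$ and Lebesgue measure on $\R^\ell$. The section of $\mathcal C$ at $\Theta$ has volume $b_\ell\sqrt{\det(\Theta^\top\Theta)}$, where $b_\ell$ is the volume of the unit ball of $\R^\ell$. Each section of the boundary of $\mathcal C$ lies in the surface of an ellipsoid or in a proper subspace, so this boundary is null for the limit measure. Thus
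\[
\lim_{\eps\downarrow0}\eps^{-\ell}P\{\|\Pi(\Omega)v\|\le\eps\}=b_\ell\,\cI(\nu_v).
\]
The same computation applies to $G$. Therefore $\cI(\nu_v)=c^\ell\cI(\mu_v)>0$ for almost every $v$.

(d) {\it The isoperimetric inequality forces $\mu=\mu_0$.} Apply it in $v^\perp$, whose dimension is $n-1\ge\ell$. For almost every $v$,
\[
c^\ell\,\cI(\mu_v)=\cI(\nu_v)\le\nu_v(\mathbb S)^\ell\,\cI(\mu_v),
\]
so $\nu_v(\mathbb S)\ge c$. By \eqref{eq:fatou} with $\phi=1$, the mean of $\nu_v(\mathbb S)$ is at most $c$. Hence equality holds almost everywhere, and uniqueness of the maximizer gives $\nu_v=c\mu_v$. Now \eqref{eq:fatou} reads $\int\phi\,d\mu_0\le\int\phi\,d\mu$ for all continuous $\phi\ge0$. Both are probability measures, so $\mu=\mu_0$. This proves (1).

(e) {\it I.i.d.\ entries are Gaussian.} This step is the classical argument of \citet{kot}; see also \citet{letac}. We include it because only the line through $\omega$ is known to be uniform, and not its direction. Let $\xi_1,\xi_2,\xi_3$ be three entries of $\omega$. The pair $(\xi_1/\xi_3,\xi_2/\xi_3)$ has the same law as for Gaussian entries. Put $\varphi(t)=E|\xi_1|^{\mathrm it}$, and let $\varphi_0(t)=2^{\mathrm it/2}\Gamma(\frac{1+\mathrm it}2)/\sqrt\pi$ be its standard Gaussian version, which never vanishes. Computing $E(|\xi_1/\xi_3|^{\mathrm is}|\xi_2/\xi_3|^{\mathrm it})$ shows that $\rho=\varphi/\varphi_0$ satisfies
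\[
\rho(s)\rho(t)\rho(-s-t)=1 .
\]
Since $\rho$ is continuous, $\rho(0)=1$ and $\rho(-t)=\overline{\rho(t)}$, it is a character of $\R$. So $\rho(t)=\tau^{\mathrm it}$ for some $\tau>0$, and $|\xi_1|$ is distributed as $|N(0,\tau^2)|$. Next insert the factor $\operatorname{sgn}(\xi_1\xi_2)$, which is a function of the two ratios, and take $s=t$. This gives
\[
\{E(\operatorname{sgn}(\xi_1)|\xi_1|^{\mathrm it})\}^2\,\varphi(-2t)=0 .
\]
The first factor therefore vanishes for all $t$, so $\xi_1$ is symmetric. This proves (2).
\end{proof}

For square matrices, a non-Gaussian entry distribution fails on almost every input.

\begin{cor}\label{cor}
Let $n\ge3$, and let the entries of $\Omega$ be i.i.d., not almost surely zero, and not centered Gaussian. Then $E\|A-QQ^\top A\|_F^2$ exceeds its Gaussian value for some $A\in\cA$. If $m=n$, then for Lebesgue-almost every $A$ all off-diagonal entries of $U^\top E(QQ^\top)U$ are nonzero, so that no left singular vector of $A$ is an eigenvector of $E(QQ^\top)$.
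\end{cor}

\begin{proof}
If $\Omega$ has rank $\ell$ almost surely, the first claim follows from Theorems~\ref{thm:main} and~\ref{thm:iid}. Otherwise, the error averaged over a uniform $V$ is a mixture of Gaussian errors with at most $\ell$ columns, with positive weight on fewer than $\ell$. Each further Gaussian column strictly reduces the error, so the claim follows again.

Let $m=n$. Near any real invertible matrix, $C\mapsto CB(B^\top C^\top CB)^{-1}B^\top C^\top$ is holomorphic and bounded on a complex neighborhood, uniformly in $B$. Hence $H(D,V)$ is real analytic on the connected manifold $(0,\infty)^n\times SO(n)$. For a signed permutation matrix $O$ we have $H(O^\top DO,VO)=O^\top H(D,V)O$. So if one off-diagonal entry of $H$ vanished identically, all would, and $\Omega$ would be consistent. Each off-diagonal entry therefore vanishes only on a null set. This null set corresponds to a Lebesgue-null set of matrices $A$, because for a standard Gaussian $A$ the singular values have a density and, up to column signs, $V$ is uniform and independent of them.
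\end{proof}

\section{Examples}

The examples below are exact and need no simulation.

\subsection{Consistency holds}

\begin{itemize}
\item {\it An explicit test matrix whose range is not uniform.}

Let $3\le\ell\le n-3$ and $Z=[e_1+\mathrm ie_2,\ e_3+\mathrm ie_4,\ e_5+\mathrm ie_6]$, so that $Z^\top Z=0$. Define
\[
h(G)=\operatorname{Re}\big[\det\{Z^\top\Pi(G)Z\}^{\ell+1}\big].
\]
Since $Z^\top\Pi Z=\frac12Z^\top(2\Pi-I)Z$ has spectral norm at most one, $|h|\le1$. Rotations in the $(e_1,e_2)$-plane show that $Eh(G)=0$. Also $h=1$ when the range contains $e_1,e_3,e_5$ and is orthogonal to $e_2,e_4,e_6$. Draw $G$, accept it with probability $\{1+h(G)\}/2$, and repeat until a draw is accepted. The accepted matrix $\Omega$ has density $1+h$ with respect to the law of $G$, so its range is not uniform.

To verify (iii), let $N=2\ell+2$, and let the subscript $[3]$ select the first three columns of a matrix. Each $\delta_{ij}$ annihilates every entry of $Z^\top G$, because $Z^\top Z=0$. Gaussian integration by parts and \eqref{eq:pde} thus give
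\[
E\{\det(Z^\top G_{[3]})^N\,\Pi_\eps(CG)\}=E\{\cD_Z^N\,\Pi_\eps(CG)\}=0,
\]
and we may let $\eps\downarrow0$ on the left. Represent $G$ as $WR$, where $W$ is uniform on $\cV_\ell$, and $R$ is invertible, independent of $W$, and invariant in law under orthogonal maps on the left. For a real $3\times\ell$ matrix $K$, this invariance gives $E\det(KR_{[3]})^N=c'\det(KK^\top)^{\ell+1}$ with a constant $c'>0$. Being a polynomial identity, it also holds for the complex matrix $K=Z^\top W$. Conditioning on $W$ yields $E\{h(G)\Pi(CG)\}=0$, which is (iii).

\item {\it Independent entries with different distributions.}

Multiply $G$ on the right by the orthogonal matrix that makes its top $\ell\times\ell$ block lower triangular with positive diagonal. The range is unchanged. By Bartlett's decomposition the new entries are independent: zero above the diagonal, chi distributed on it, and Gaussian below it. So Theorem~\ref{thm:iid} needs identical distributions.

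\item {\it Dimension $n=2$.}

Here $\ell=1$, and a nonzero column is consistent exactly when the ratio of its entries is standard Cauchy. Some non-Gaussian i.i.d.\ pairs have this property \citep{laha}; the reciprocals of two independent standard Gaussian variables are one example. So part (2) of Theorem~\ref{thm:iid} needs $n\ge3$.
\end{itemize}

\subsection{Consistency fails}

\begin{itemize}
\item {\it Uniform, $t$, shifted exponential and $\pm1$ entries.}

These are the four distributions simulated by \citet{chw}. By Theorem~\ref{thm:iid}, each is inconsistent for all $\ell<m\le n$ with $n\ge3$ and all $q$. For the $\pm1$ distribution their example can be computed by hand. It has $\ell=2$, $q=0$, $U=I$ and
\[
A=\begin{bmatrix}3&3&3\\-2&-2&4\\1&-1&0\end{bmatrix}.
\]
Up to sign, a column of $A\Omega$ is one of $(9,0,0)$, $(3,-8,0)$, $(3,4,2)$ and $(3,4,-2)$, with equal probabilities. Each of the six planes spanned by two of these vectors has probability $1/8$, and each of the four lines has probability $1/16$. Three of the planes contain $e_1$, and the others have normals $(4,-3,0)$ and $(8,3,\pm18)$. Hence
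\[
E(QQ^\top)_{12}=\frac18\Big(\frac{12}{25}-\frac{48}{397}\Big)+\frac1{16}\Big(\frac{24}{29}-\frac{24}{73}\Big)\approx0.0449+0.0312 .
\]
The first term agrees with their simulated value. The second comes from rank-one draws and depends on our convention for $Q$. Their reported mean has trace two, which indicates that $Q$ was completed to two columns in those draws.

\item {\it Test matrices with finitely many values.}

Suppose that $\Omega$ has rank $\ell$ and that its range equals a fixed subspace with positive probability. Choose $W$ with one column orthogonal to that subspace. Then $\Psi(W)=-\infty$, while the mean of $\Psi$ is finite, so (ii) fails. This covers, for example, the subsampled randomized Hadamard transform.
\end{itemize}

\section{Discussion and conclusion}

For a full-rank test matrix, the consistency property \eqref{eq:cons} holds exactly when $E\log|\det(W^\top B)|$ does not depend on $W$. Correct eigenvectors on every input then force the Gaussian eigenvalues and the Gaussian mean squared error. No test matrix can therefore improve on that error for one input without doing worse on another.

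The answer to the question of \citet{chw} depends on the class of test matrices allowed. Among i.i.d.\ entries with $n\ge3$, only the centered Gaussian distribution is consistent. With dependent columns and $3\le\ell\le n-3$, there are consistent test matrices whose range has a law singular to the Gaussian one.

Two questions remain. We proved failure on almost every input only for square matrices, and we do not know whether it extends to $m<n$ for i.i.d.\ entries. Also, the non-uniform consistent test matrices constructed here are no cheaper to apply than a Gaussian matrix. It would be useful to know whether condition (ii) can be met by a test matrix that admits fast multiplication.

\end{document}
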